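# A Complexity Dichotomy for Assortment Selection Under Ranking-Based Choice on Rooted-Minor-Closed Classes of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a retailer can compute her best assortment depends on how the rankings of her customers fit together. Honhon, Jonnalagedda, and Pan (2012) gave exact methods for the one-way substitution, locational, outtree, and intree models. All four can be represented by distances in a tree, and we determine how far the tree can be generalized. The input is a list of consumer types together with a network that represents them, in which products occupy designated sites. We find an optimal assortment in polynomial time whenever the sites have bounded bidimensionality, that is, whenever the network has no large grid minor with a site in every branch set. Fixed costs, substitution and lost sale penalties, and a limit on the number of products are allowed. On every other class of networks closed under rooted minors, the problem is NP-hard. On planar networks, given a bound $b$ on the bidimensionality, the exponent of the running time is $O(b)$, which is optimal under the exponential time hypothesis.

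## 1. Introduction

A retailer who adds a product to her shelf wins some customers and diverts others from products that she already sells. When coffees differ only in roast, a new coffee competes with its neighbors on a line, and the trade-off can be resolved from left to right. When they also differ in acidity, or when the products are pickup points on a road map, there is no such order. It is then natural to ask which patterns of substitution still allow the best assortment to be computed.

For arbitrary rankings the problem is NP-hard even to approximate within a factor $n^{1-\varepsilon}$, where $n$ is the number of products (Aouad et al. 2018). Honhon et al. (2012) solved the one-way substitution, one-dimensional locational, and outtree models in polynomial time. Their method for the intree model is exponential in the worst case when there are fixed costs. Paul et al. (2018) gave a polynomial method for lists that move toward or away from the root of a tree, which covers the intree model. Aouad et al. (2021) solved further cases, including quasi-convex lists and interval or laminar consideration sets with a common ranking.

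In this work we place all of these models in one family, in which preferences come from distances in a network, and we find the boundary of polynomial solvability for its rooted-minor-closed classes. The boundary depends on how the product sites are spread through the network. The network itself may have arbitrarily large treewidth and arbitrarily large clique minors. The earlier models need only trees, or planar networks with all sites on one face. The tractable cases also include all networks of bounded treewidth and all planar networks with sites on a bounded number of faces, with customers located anywhere.

The closest algorithmic work is that of Marx and Pilipczuk (2015). They use Voronoi diagrams to select $k$ facilities in a planar graph, with an exponent of order $\sqrt k$. Our exponents do not depend on the number of products selected. Our general result rests on a structure theorem stated by Protopapas et al. (2025), who suggest that bidimensionality may yield dichotomies for problems that are hard on planar graphs.

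Profit can also be written as a polynomial in binary variables. Such polynomials can be optimized under β-acyclicity (Del Pia and Di Gregorio 2023), under bounded incidence treewidth (Capelli et al. 2023), or given a decomposition of small projection-width (Del Pia 2025). The first two conditions already fail for one-way substitution around a circle. We neither use these results nor claim to subsume them.

Section 2 defines the model and states the two theorems. Section 3 develops the algorithms and lower bounds, and §4 discusses limitations. The proofs are in the companion that follows §4.

## 2. Model

Let $\mathcal N=\{1,\dots,n\}$ be the set of products. A *type* $\tau=(\tau_1,\dots,\tau_{|\tau|})$ is a list of distinct products, and $\alpha_\tau$ is its share of the population. A customer buys the first offered product on his list, if there is one.

Product $j$ has margin $\pi_j$ and fixed cost $K_j\ge0$. Selling a $k$th choice incurs a penalty $f(k)$, and a lost sale incurs a penalty $p$. Put $\gamma_{\tau,k}=\pi_{\tau_k}+p-f(k)$ for $k\le|\tau|$, and $\gamma_{\tau,|\tau|+1}=0$. Let $k_\tau(S)$ be the first position of $\tau$ that holds a product of $S$, or $|\tau|+1$ if there is none. The retailer maximizes
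$$\Pi(S)=\sum_\tau\alpha_\tau\gamma_{\tau,k_\tau(S)}-p-\sum_{j\in S}K_j\qquad\text{subject to }|S|\le C,\tag{1}$$
where $1\le C\le n$. The problem of Honhon et al. (2012) has $K_j=K$ and $C=n$. Our algorithms accept arbitrary gains $\gamma_{\tau,k}$, $k\le|\tau|$, of either sign.

A *network* $(\Gamma,R)$ is a graph $\Gamma=(V,E)$ with a set $R\subseteq V$ of *sites*. A *layout* on a connected network gives each edge a positive length in each of its two directions. It also gives each product $j$ a site $s_j\in R$ and a surplus $L_j$. Products may share a site. With $d(z,y)$ the distance from $z$ to $y$, the utility of $j$ at vertex $z$ is
$$U(z,j)=L_j-d(z,s_j).$$
Each vertex ranks all products by decreasing utility, with ties going to the smaller index.

The *top sets* of a type are the sets $\tau[k]=\{\tau_1,\dots,\tau_k\}$, $1\le k\le|\tau|$. A layout *carries* the model if each $\tau[k]$ consists of the $k$ highest ranked products of some vertex $z(\tau,k)$. This holds, for example, if customers live at vertices and accept the products whose utility exceeds a personal threshold. It also allows different top sets of one type to use different vertices.

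An *instance on* $(\Gamma,R)$ consists of the data in (1), with the types listed explicitly, and a layout that carries them. All numbers are rational, and $M$ denotes the length of the input. The vertices $z(\tau,k)$ can be found by direct search.

**Proposition 1.** *The following models are carried by trees:*

*(a) any model whose top sets are vertex-to-ancestor paths in a rooted tree on $\mathcal N$;*

*(b) the one-dimensional locational model, with ties broken by index.*

*Moreover, (c) interval consideration sets with a common ranking are carried by a planar network with all sites on one face.*

Part (a) covers the one-way, outtree, and intree models and the lists of Paul et al. described above. It also covers quasi-convex lists, whose top sets are intervals. Part (c) covers laminar consideration sets, which are intervals in a suitable order.

A network $(\Gamma',R')$ is a *rooted minor* of $(\Gamma,R)$ if $\Gamma$ contains disjoint connected *branch sets*, one for each vertex of $\Gamma'$, such that adjacent vertices have adjacent branch sets and the branch set of each vertex of $R'$ meets $R$. The *bidimensionality* of $(\Gamma,R)$ is the largest $r$ for which the $r\times r$ grid, with every vertex a site, is a rooted minor. It is at most the larger of 1 and the treewidth of $\Gamma$, and it can be much smaller.

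**Theorem 1.** *(a) For every fixed $b$, problem (1) can be solved exactly in polynomial time on networks of bidimensionality at most $b$.*

*(b) On any class of networks that is closed under rooted minors and has unbounded bidimensionality, problem (1) is NP-hard. This holds even with lists of length two, margins in $\{1,2\}$, $C=n$, and no fixed costs or penalties.*

Thus, unless P = NP, a class closed under rooted minors admits a polynomial algorithm if and only if its bidimensionality is bounded.

**Theorem 2.** *Suppose that an upper bound $b$ on the bidimensionality is supplied with the instance.*

*(a) On planar networks, problem (1) can be solved in time $M^{O(b)}$.*

*(b) Under the exponential time hypothesis (ETH), there is no computable function $h$ for which it can be solved in time $h(b)M^{o(b)}$ on planar networks, or in time $h(b)M^{o(b^2)}$ on all networks.*

## 3. Optimization

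### 3.1. A Dynamic Program Over Labelings

We first replace assortments by objects that can be checked edge by edge. For every vertex $y$, fix a tree of shortest paths into $y$, and let $P(z,y)$ be its path from $z$. A *labeling* $\lambda:V\to\mathcal N$ is *valid* if every ordered pair $(z,z')$ of adjacent vertices satisfies two conditions:

- **(V1)** Vertex $z$ ranks $\lambda(z)$ at least as high as $\lambda(z')$.
- **(V2)** If $z'$ follows $z$ on $P(z,s_{\lambda(z)})$, then $\lambda(z')=\lambda(z)$.

Put $S(\lambda)=\{j:\lambda(s_j)=j\}$. For $S\ne\varnothing$, let $\lambda_S(z)$ be the favorite product of $z$ in $S$. Define
$$v_z(j)=\sum_{(\tau,k):\ z(\tau,k)=z,\ j\in\tau[k]}\alpha_\tau(\gamma_{\tau,k}-\gamma_{\tau,k+1})-K_j\mathbf 1[s_j=z].$$
The *value* of $\lambda$ is $\sum_zv_z(\lambda(z))$.

**Lemma 1.** *(a) If $\lambda_S(z)=j$, then $\lambda_S$ equals $j$ on every shortest path from $z$ to $s_j$.*

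*(b) A valid labeling $\lambda$ equals $\lambda_{S(\lambda)}$, and its value is $\Pi(S(\lambda))+p$.*

*(c) For $S\neq\varnothing$, the labeling $\lambda_S$ is valid, $S(\lambda_S)\subseteq S$, and $\Pi(S(\lambda_S))\ge\Pi(S)$.*

It therefore suffices to find a best valid labeling with $|S(\lambda)|\le C$ and compare it with the empty assortment.

We use dynamic programming over candidate bags, in the manner of Bouchitté and Todinca (2001). A *labeled bag* is a pair $(B,\varphi)$ with $B\subseteq V$ and $\varphi:B\to\mathcal N$. A family $\mathcal B$ of labeled bags *captures* $\lambda$ if $\Gamma$ has a tree decomposition in which $(B,\lambda|_B)\in\mathcal B$ for every bag $B$. The bags may be large, and the decomposition may depend on $\lambda$. For $Q\subseteq V$, let $\partial Q$ be the set of neighbors of $Q$ outside $Q$.

**Algorithm 1.**

1. Discard the members of $\mathcal B$ that violate (V1) or (V2) on an edge inside the bag.
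2. Create the state $(V,\varnothing)$. For each $(B,\varphi)\in\mathcal B$ and each component $Q$ of $\Gamma-B$, create the state $(Q,\varphi|_{\partial Q})$.
3. For each state $(Q,\psi)$, in increasing order of $|Q|$, and each $0\le c\le C$, compute
$$W(Q,\psi,c)=\max\Big\{\sum_{z\in B\cap Q}v_z(\varphi(z))+\sum_iW(Q_i,\varphi|_{\partial Q_i},c_i)\Big\}.\tag{2}$$
Here $(B,\varphi)\in\mathcal B$ ranges over the bags with $B\cap Q\ne\varnothing$, $\partial Q\subseteq B$, and $\varphi|_{\partial Q}=\psi$. The $Q_i$ are the components of $\Gamma[Q\setminus B]$. The integers $c_i\ge0$ satisfy $\sum_ic_i=c-|\{z\in B\cap Q:s_{\varphi(z)}=z\}|$. An empty maximum is $-\infty$.
4. Return a labeling attaining $\max_cW(V,\varnothing,c)$.

**Lemma 2.** *If $\mathcal B$ captures every valid labeling, Algorithm 1 returns a best valid labeling with $|S(\lambda)|\le C$, in time polynomial in $|\mathcal B|$ and $M$.*

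### 3.2. Tree Networks

On a tree, the two ends of each edge can serve as a bag. This gives a recursion of the kind used for location problems on trees (e.g., Tamir 1996). We record its running time for comparison with the original methods.

**Proposition 2.** *If $\Gamma$ is a tree and $C=n$, problem (1) takes $O(|V|n\log n)$ arithmetic operations once the values $v_z(j)$ are known. The total is $O(n^2\log n)$ for the one-way and intree models. It is $O(n^3\log n)$ for the one-dimensional locational model, counting an evaluation of the customer distribution as one operation.*

### 3.3. Planar Networks

A planar network need not have small separators. However, the single fact $\lambda(z)=j$ determines the labels on the whole path $P(z,s_j)$. Marx and Pilipczuk (2015) build their separators from such paths. Decompositions into paths of a spanning tree go back to Lipton and Tarjan (1979) and Eppstein (2000). We need a version for forests.

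In a rooted forest $F$, the *root path* of $z$ runs from $z$ to the root of its tree. We write $J/F$ for the graph obtained from $J$ by contracting the trees of $F$.

**Lemma 3.** *Let $J$ be a connected graph and $F$ a spanning forest with $q$ rooted trees. Then $J$ has a tree decomposition in which every bag is a union of at most $r$ root paths, where*

*(a) $r=2(q+g+2)$ if $J$ has Euler genus at most $g$;*

*(b) $r=72b+24$ if $J$ is planar and $J/F$ has no $(b+1)\times(b+1)$ grid minor, $b\geq1$.*

**Proposition 3.** *On a planar network of bidimensionality at most $b$, a family capturing every valid labeling can be listed in time $M^{O(b)}$. If the sites lie on $m$ faces of a plane drawing, the bidimensionality is at most $2\sqrt m+2$.*

With Lemma 2, this proves Theorem 2(a).

**Example 1.** Let the attribute space be a rectangle with rectilinear distance. Suppose that every product is extreme in at least one attribute, while finitely many customer locations lie anywhere in the rectangle. The horizontal and vertical lines through all these points form a planar network that preserves distances and has its sites on the outer face. This two-attribute model is therefore solvable in polynomial time, for any surpluses and margins.

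### 3.4. Networks of Bounded Bidimensionality

Let $(T,\beta)$ be a tree decomposition of $\Gamma$. Its *adhesion sets* are the sets $\beta(t)\cap\beta(t')$ for adjacent nodes $t,t'$. The *torso* at $t$ is $\Gamma[\beta(t)]$ with each adhesion set at $t$ made into a clique. The *side* of a neighbor $t'$ is the union of the bags in its component of $T-t$, with $\beta(t)$ removed. A vertex of the torso is *marked* if it is a site, or if it lies in $\beta(t')$ for a neighbor $t'$ whose side contains a site.

An *$a$-near embedding* of a graph consists of an *apex set* $A$ with $|A|\le a$ and an expression of the graph minus $A$ as $H_0\cup H_1\cup\dots\cup H_\ell$, with $\ell\le a$, such that:

- $H_0$ is drawn in a surface of Euler genus at most $a$.
- The *vortices* $H_1,\dots,H_\ell$ are vertex-disjoint. Vortex $H_i$ meets $H_0$ in the vertices $x_{i1},\dots,x_{im_i}$ of one face, listed in their order around that face.
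- $H_i$ has a path decomposition $Y_{i1},\dots,Y_{im_i}$ with $x_{ik}\in Y_{ik}$ and $|Y_{ik}|\le a+1$.

We use the one-color case of Theorem 1.4 of Protopapas et al. (2025).

**Structure Theorem.** *For every $b$ there are an integer $a\geq1$ and a polynomial-time algorithm that, given a network of bidimensionality at most $b$, finds a tree decomposition with adhesion sets of size at most $a$ in which each node $t$ satisfies one of the following:*

*(i) $t$ is a leaf with neighbor $t'$, and $\beta(t)\setminus\beta(t')$ contains no site;*

*(ii) the torso at $t$ has an $a$-near embedding with every marked vertex in the apex set or in a vortex.*

Gorsky et al. (2026) obtain polynomial bounds for this structure theorem. We need only that $a$ depends on $b$ alone.

The obstacle to applying Lemma 3 is the apex set. The paths $P(z,s_{\lambda(z)})$ may jump to an apex from arbitrarily many places, so their remains in the surface form a forest with too many trees.

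As in the path separators of Abraham and Gavoille (2006), we delete the apices first and take shortest paths afterward. These paths need not lead to the products actually bought, and the labels along them may change many times. The next lemma shows that a bounded number of products nevertheless determines all the labels on such a path.

Let $H$ be the torso at $t$ minus a set $A\subseteq\beta(t)$. Give each edge $zz'$ of $H$ the length $d(z,z')$ in the direction from $z$ to $z'$. Define $d_H$ and $P_H$ in $H$ as $d$ and $P$ were defined in $\Gamma$.

**Lemma 4.** *Let $X\subseteq V(H)$ contain all marked vertices of $H$ and meet every component of $H$. For every valid labeling $\lambda$ there is a map $\rho:V(H)\to X$ such that:*

*(a) $\rho(y)=y$ for $y\in X$, and $\rho$ is constant on each path $P_H(z,\rho(z))$;*

*(b) for every $z\in V(H)$, the label $\lambda(z)$ is the favorite of $z$ in $\lambda(A)\cup\{\lambda(\rho(z))\}$.*

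Put $r=4a+4$. For each node $t$ we list two kinds of labeled bags.

1. The set $\beta(t)$, with each vertex labeled by its favorite in a chosen set of at most $a$ products.
2. Every union of the following parts, provided their labels agree where they overlap:
   - a set $A\subseteq\beta(t)$ of at most $a$ vertices, with arbitrary labels $\varphi$;
   - at most $r(a+1)$ further vertices of $\beta(t)$, with arbitrary labels;
   - at most $r$ paths $P_H(z,y)$, where $H$ is the torso minus $A$. For each path we choose one product $j$ and label every vertex of the path by its favorite in $\varphi(A)\cup\{j\}$.

**Proposition 4.** *This family has $M^{O(a^2)}$ members for each node, can be listed within the same bound, and captures every valid labeling.*

With Lemma 2, this proves Theorem 1(a). The near embeddings appear only in the proof; the algorithm needs only $(T,\beta)$.

### 3.5. The Remaining Networks

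The first lower bound adapts the familiar use of vertex cover in assortment problems (see Bront et al. 2009).

**Proposition 5.** *Problem (1) is NP-hard on planar networks under the restrictions in Theorem 1(b).*

Every planar graph is a minor of a grid. Hence a class that is closed under rooted minors and has unbounded bidimensionality contains every planar network, and Theorem 1(b) follows. Theorem 2(b) follows from reductions from the $k$-center and clique problems, given in the companion.

## 4. Conclusion

Table 1 collects the results. Its first four rows assume $C=n$.

**Table 1. Complexity of Exact Assortment Selection**

| Model or network | Honhon et al. (2012) | This paper |
|---|---|---|
| One-way substitution | $O(n^4)$ | $O(n^2\log n)$ |
| One-dimensional locational | $O(n^6)$ | $O(n^3\log n)$ |
| Outtree | $O(n)$ | Not improved |
| Intree with fixed costs | $O(n^22^n)$ | $O(n^2\log n)$; polynomiality is due to Paul et al. (2018) |
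| Planar, sites on $m$ faces | Not treated | $M^{O(\sqrt m)}$ |
| Planar, bidimensionality at most $b$ | Not treated | $M^{O(b)}$, optimal under ETH |
| Any class of bounded bidimensionality | Not treated | Polynomial |
| Any other rooted-minor-closed class | Not treated | NP-hard |

The algorithms also choose prices from finite menus when customers live at vertices, prices are subtracted from utilities, and $f=0$. Treat each product–price pair as a separate product at the same site. The assortment $S(\lambda)$ has at most one member at each site, so it never offers a product at two prices.

There are three limitations. First, the layout must be supplied; we do not recover it from the lists. Second, outside the planar case we do not determine the best exponent, and the general algorithm is not meant for practical use. Third, the dichotomy concerns classes of networks, so a hard network may still carry easy models if lengths or margins are restricted further.

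## Companion: Proofs

### Proof of Proposition 1

(a) Use the tree itself, with $s_j=j$ and $L_j=0$. Give each edge length 1 toward the root and length $n$ away from it. The ranking at $z$ begins with $z$ and its successive ancestors, because these are within distance $n-1$ and every other product is at distance at least $n$. So each path from $z$ to an ancestor is an initial segment of that ranking.

(b) After scaling, a customer at $x$ has utility $L_j-|x-x_j|$ for the product located at $x_j$. Use the path through the product locations and one customer location for each type.

(c) Take the subgraph of the unit grid induced by $\{(i,k):1\le i\le k\le n\}$. The sites $s_j=(j,j)$ lie on its outer face. Choose $L_j\in[0,1)$ strictly decreasing along the common ranking. The distance from $(i,k)$ to $s_j$ is $k-i$ if $i\le j\le k$, and at least $k-i+2$ otherwise. Thus the ranking at $(i,k)$ begins with the interval $[i,k]$ in the common order. ∎

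### Proof of Lemma 1

(a) Let $z'$ lie on a shortest path from $z$ to $s_j$. Moving from $z$ to $z'$ raises the utility of $j$ by exactly $d(z,z')$, and that of any other product by at most this amount. The rule for ties is the same at both vertices, so $\lambda_S(z')=j$.

(b) Let $S=S(\lambda)$. By (V2), the label of any vertex $z$ propagates along $P(z,s_{\lambda(z)})$ to its site. Hence every label is in $S$.

Now let $j=\lambda_S(z)$. By (a), $j$ is the favorite in $S$ of every vertex of $P(z,s_j)$. The last vertex of this path has label $j$, since $j\in S$. If a vertex of the path has label $j$, then (V1) forces its predecessor to have label $j$ too. Thus $\lambda(z)=j$.

For the value, telescoping gives
$$\gamma_{\tau,k_\tau(S)}=\sum_{k=1}^{|\tau|}(\gamma_{\tau,k}-\gamma_{\tau,k+1})\mathbf 1[S\cap\tau[k]\ne\varnothing].\tag{3}$$
The set $S$ meets $\tau[k]$ exactly when $\lambda_S(z(\tau,k))\in\tau[k]$. Also, the value charges $K_j$ exactly when $\lambda(s_j)=j$. Summing (3) with weights $\alpha_\tau$ proves the formula.

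(c) Condition (V1) is immediate, and (V2) follows from (a). Clearly $S(\lambda_S)\subseteq S$. By (b) these two assortments induce the same labeling, so by (3) they have the same gains. The smaller one has no greater fixed cost. ∎

### Proof of Lemma 2

In (2), $\partial Q\subseteq B$. Each $Q_i$ is therefore a component of $\Gamma-B$, and it is smaller than $Q$. So the recursion refers only to earlier states. There are at most $1+|\mathcal B||V|$ states. For a fixed bag, the maximum over the $c_i$ is computed by adding the components one at a time. This gives the running time.

By induction, every finite $W(Q,\psi,c)$ is the value of a labeling of $Q$ with two properties. Exactly $c$ vertices of $Q$ are the sites of their own labels. Together with $\psi$, the labeling satisfies (V1) and (V2) on every edge with an end in $Q$. Indeed, such an edge either has an end in some $Q_i$ or has both ends in $B$. The returned labeling is thus valid and feasible.

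Conversely, let $\lambda$ be valid and feasible, and fix a tree decomposition witnessing that $\mathcal B$ captures it. None of its labeled bags is discarded. Let $c(Q)$ count the $z\in Q$ with $s_{\lambda(z)}=z$. We claim that
$$W(Q,\lambda|_{\partial Q},c(Q))\ge\sum_{z\in Q}v_z(\lambda(z))$$
whenever $Q=V$ or $Q$ is a component of $\Gamma-B_0$ for a bag $B_0$ of this decomposition.

If $Q=V$, let $B$ be any nonempty bag. Otherwise the bags meeting $Q$ form a subtree that avoids $B_0$; let $B$ be its bag nearest to $B_0$. Every vertex of $\partial Q$ lies in $B_0$ and in some bag meeting $Q$, and hence lies in $B$. In both cases $(B,\lambda|_B)$ is admissible in (2), and the claim follows by induction on $|Q|$. Taking $Q=V$ proves optimality. ∎

### Proof of Proposition 2

Root the tree. Let $W_z(j)$ be the best value of a labeling of the subtree of $z$ that gives $z$ the label $j$ and satisfies the conditions on the edges of that subtree.

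Let $y$ be the parent of $z$. Labels $j$ at $z$ and $k$ at $y$ satisfy the conditions on their edge exactly in two cases:

- $j=k$; or
- $s_j$ is in the subtree of $z$, $s_k$ is not, $z$ prefers $j$ to $k$, and $y$ prefers $k$ to $j$.

Vertices $z$ and $y$ rank the products located in the subtree in the same order. For fixed $k$, the admissible $j\ne k$ therefore form an interval in this order. Now $W_y(k)$ is $v_y(k)$ plus the sum, over the children $z$, of the largest admissible $W_z(j)$. Sorting and range-maximum queries evaluate this in $O(n\log n)$ operations per edge.

In each of the three models, all top sets of a type can use one vertex $z$. The type then contributes $\alpha_\tau\gamma_{\tau,k}$ to $v_z(\tau_k)$. The intree model has $n$ vertices and at most $n$ types. The one-way model has $n$ vertices, and suffix sums of the shares of the types with a given first choice yield all $v_z(j)$ in $O(n^2)$ operations. In the locational model, the breakpoints, zeros, and pairwise crossings of the utility functions split the line into $O(n^2)$ cells of constant type. Each cell needs one vertex and one sort. ∎

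### Proof of Lemma 3

Embed $J$ cellularly in a surface of Euler genus at most $g$, or in the sphere for part (b). Draw a small loop at every vertex. Contract $F$, keeping loops and parallel edges, to obtain a cellularly embedded graph $\bar J$ with $q$ vertices. Let $D$ be its medial graph. The vertices of $D$ are the edges of $\bar J$, and two are joined whenever they have consecutive ends around a vertex of $\bar J$.

For $z\in V(J)$, let $\Phi(z)$ be the set of edges of $\bar J$ that, before contraction, had an end in the subtree of $F$ rooted at $z$. The loop at $z$ makes this set nonempty. The subtree is joined to the rest of its tree by at most one edge of $F$. Hence the ends in question are consecutive around the contracted vertex, and $\Phi(z)$ is connected in $D$.

Take a tree decomposition of $D$. In every bag, replace each edge of $\bar J$ by the root paths of its two original ends. A new bag contains $z$ exactly when the old bag meets $\Phi(z)$, so the new bags containing $z$ form a nonempty subtree. Each edge of $J$ outside $F$ is covered by a bag that contained it. The edge from $z$ to its parent is covered by a bag that contained the loop at $z$. We thus obtain a tree decomposition of $J$ with at most $2(\operatorname{tw}(D)+1)$ root paths per bag. It remains to bound $\operatorname{tw}(D)$.

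(a) The medial graph is the dual of the embedded vertex–face incidence graph of $\bar J$. The latter has a vertex cover of size $q$, and so has treewidth at most $q$. Dualizing a cellular embedding of Euler genus at most $g$ raises treewidth by at most $g+1$ (Mazoit 2012). Thus $\operatorname{tw}(D)\le q+g+1$.

(b) A planar graph with no $k\times k$ grid minor has treewidth at most $6k-5$ (Robertson et al. 1994). Subdividing every edge of $\bar J$ twice therefore gives a simple connected plane graph of treewidth at most $6b+1$. Its branchwidth is at most $6b+2$, and its medial graph $D'$ contains $D$ as a minor.

For a connected plane graph with at least two edges, the carving width of the medial graph is twice the branchwidth (Seymour and Thomas 1994). So $D'$ has a carving of width $w\le12b+4$. Route each edge of $D'$ along the carving tree, and place its two ends in the bag of every node on the route. This is a tree decomposition with bags of size at most $3w$. Hence $\operatorname{tw}(D)+1\le36b+12$. ∎

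### Proof of Proposition 3

List all unions of at most $72b+24$ paths $P(z,s_j)$, each labeled by its product $j$, in which the labels agree on overlaps. There are $M^{O(b)}$ of them.

Let $\lambda$ be valid. For $z\ne s_{\lambda(z)}$, let the parent of $z$ be its successor on $P(z,s_{\lambda(z)})$. By (V2) this defines a spanning forest $F$ in which the root path of $z$ is $P(z,s_{\lambda(z)})$ and has constant label. Every tree of $F$ contains a site. A grid minor of $\Gamma/F$ would therefore give a grid minor of $\Gamma$ with a site in each branch set. Lemma 3(b) applies and shows that the family captures $\lambda$.

For the second claim, consider a $k\times k$ grid minor, $k\ge3$, with a site in each branch set. The grid has $\lfloor(k-1)/2\rfloor^2$ interior vertices with both coordinates even, and no two of them share a face. Its embedding is unique, since it is a subdivision of a 3-connected graph. Adding an edge between two of these vertices thus destroys planarity. Consequently no two of the corresponding sites share a face of $\Gamma$. Hence $\lfloor(k-1)/2\rfloor^2\le m$. ∎

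### Proof of Lemma 4

Write $u(y)=U(y,\lambda(y))$. For $z\in V(H)$ and $y\in X$, define the score
$$\sigma(z,y)=u(y)-d_H(z,y),$$
which is $-\infty$ if $z$ and $y$ are in different components. Order $X$ by increasing index $\lambda(y)$, then by increasing $u(y)$, and then arbitrarily. Let $\rho(z)$ be the first maximizer of $\sigma(z,\cdot)$. Its score is finite because $X$ meets every component. Since $d_H\ge d$, the triangle inequality and Lemma 1(b) give
$$\sigma(z,y)\le U(z,\lambda(y))\le u(z).\tag{4}$$

(a) Let $z\in X$. Then $\sigma(z,z)=u(z)$, which is maximal by (4). Suppose that $y\ne z$ has the same score. Equality in (4) and the rule for ties give $\lambda(z)\le\lambda(y)$. Moreover, $u(y)=u(z)+d_H(z,y)>u(z)$. So $z$ precedes $y$, and $\rho(z)=z$.

Next let $z$ be arbitrary and let $z'$ lie on $P_H(z,\rho(z))$. Moving from $z$ to $z'$ raises the score of $\rho(z)$ by $d_H(z,z')$, and every other score by at most this amount. The order on $X$ is fixed, so $\rho(z')=\rho(z)$.

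(b) All products in $\lambda(A)\cup\{\lambda(\rho(z))\}$ belong to $S(\lambda)$, so it suffices to show that $j=\lambda(z)$ is one of them. Every vertex of the path $P(z,s_j)$ in $\Gamma$ has label $j$. If this path meets $A$, we are done.

Otherwise, let $y$ be its last vertex in $\beta(t)$. Each maximal portion of the path outside $\beta(t)$ lies in the side of a single neighbor $t'$. The vertices immediately before and after that portion, when they exist, lie in $\beta(t)\cap\beta(t')$. This has two consequences.

First, either $y=s_j$ or $y$ lies in an adhesion set whose side contains $s_j$. So $y$ is marked, and $y\in X$.

Second, successive vertices of the path that lie in $\beta(t)$ are adjacent in $H$. They form a path from $z$ to $y$ of length $d(z,y)$.

It follows that
$$\sigma(z,y)=U(y,j)-d(z,y)=u(z),$$
so $y$ is a maximizer. Let $k=\lambda(\rho(z))$. Equality in (4) for $\rho(z)$ gives $U(z,k)=U(z,j)$, and hence $j\le k$. Since $\rho(z)$ is the first maximizer, $k\le\lambda(y)=j$. Therefore $k=j$. ∎

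### Proof of Proposition 4

Each labeled bag is specified by $O(a^2)$ vertices and products and can be computed from them in polynomial time. This proves the bounds.

Fix a valid labeling $\lambda$. We give each torso a tree decomposition whose bags, labeled by $\lambda$, are in the family. This is enough. Each adhesion set is a clique in both of its torsos, and so lies in a bag of each of their decompositions. Joining these two bags, for every edge of $T$, gives a tree decomposition of $\Gamma$.

*Nodes of kind (i).* Every path from a vertex of $\beta(t)$ to a site either meets the adhesion set or starts in it. By Lemma 1(a), every label on $\beta(t)$ therefore occurs on the adhesion set. Each vertex is thus labeled by its favorite among at most $a$ products, and the single bag $\beta(t)$ is in the family.

*Nodes of kind (ii).* Take the near embedding, with apex set $A$, and let $H=H_0\cup\dots\cup H_\ell$. If $H$ is empty, use the single bag $A$. Otherwise let $X$ consist of all vortex vertices, together with one vertex from each component of $H$ that has no vortex vertex. Apply Lemma 4.

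Give each $z\notin X$ its successor on $P_H(z,\rho(z))$ as parent. By Lemma 4(a), this defines a forest with root set $X$, and the root path of $z$ is $P_H(z,\rho(z))$. Only the last vertex of a root path belongs to $X$. Each forest edge therefore has an end outside all vortices and belongs to $H_0$.

Form $J$ from $H_0$ as follows. Inside the face of each vortex $H_i$, draw the edges $x_{ik}x_{i,k+1}$ that are missing, and a new *hub* adjacent to all the $x_{ik}$. Restrict the forest to $H_0$ and make each hub the parent of its neighbors. This gives a spanning forest of $J$.

A component of $H$ without vortex vertices is also a component of $J$, and it contains one tree. In every other component of $J$, all roots are hubs. So each component has at most $a$ trees and Euler genus at most $a$. Apply Lemma 3(a) to each component and join the resulting decompositions arbitrarily. Every bag is a union of at most $2(2a+2)=r$ root paths.

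Now delete the hubs, add $Y_{ik}$ to each bag that originally contained $x_{ik}$, and add $A$ to every bag. This is the standard way to restore vortices (see Grohe 2003). We check that it yields a tree decomposition of the torso.

Every edge of a vortex lies in some $Y_{ik}$, so all edges are covered. For a vertex $y$ of $H_i$, the indices $k$ with $y\in Y_{ik}$ form a nonempty interval. The corresponding vertices $x_{ik}$ form a path in $J$, which includes $y$ if $y\in V(H_0)$. The new bags containing $y$ are exactly those whose old versions met this path, and these form a subtree. The condition for the remaining vertices is immediate.

Each root path contains at most one of the $x_{ik}$. A new bag thus consists of $A$, at most $r$ paths $P_H(z,\rho(z))$, and at most $r(a+1)$ further vertices. By Lemma 4, every vertex of $P_H(z,\rho(z))$ is labeled by its favorite in $\lambda(A)\cup\{j\}$, where $j=\lambda(\rho(z))$ is the same for the whole path. The labeled bag is therefore in the family. ∎

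### Proof of Proposition 5

Minimum vertex cover is NP-hard on connected planar graphs (Garey et al. 1976). Let $G$ be such a graph, with $\nu$ vertices and $\mu$ edges. Subdivide each edge once and attach a leaf $y'$ to each original vertex $y$. All lengths are 1 and all surpluses are 0. Place a product of margin 1 at each $y$ and a product of margin 2 at each $y'$.

Give weight 1 to each type $(y,y')$, and weight 2 to one type $(x,y)$ for each edge $xy$. Shares are proportional to weights. The sets $\{y\}$ and $\{y,y'\}$ begin the ranking at $y$, and $\{x,y\}$ begins the ranking at the midpoint of $xy$. So this planar layout carries the model.

Offering every $y'$ never reduces profit. If the other offered products form the set $Z\subseteq V(G)$, the weighted profit is
$$2\nu-|Z|+2\,|\{\text{edges covered by }Z\}|.$$
Adding an end of an uncovered edge increases this quantity. Its maximum is therefore $2\nu+2\mu$ minus the size of a minimum vertex cover. ∎

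### Proof of Theorem 2(b)

*Planar networks.* Feldmann and Marx (2020) show that, under ETH, $k$-center on planar graphs with edge lengths and $\nu$ vertices cannot be solved in time $h(k,w,\eta)\,\nu^{o(w+\sqrt{k+\eta})}$ for any computable $h$. Here $w$ is the pathwidth and $\eta$ is the highway dimension.

Given such a graph and a radius, place at each vertex a product with surplus 0, margin $2\nu$, and fixed cost 1. For each vertex, create a type of share $1/\nu$ that lists the products within the radius, in the order of that vertex's ranking. Set $f=p=0$ and $C=n$.

A served type earns 2 and a product costs 1, so an optimal assortment serves every type. Its profit is $2\nu$ minus the least number of centers needed for this radius. We may take $b=w$, since pathwidth bounds the bidimensionality and is computable in fixed-parameter time. An $h(b)M^{o(b)}$ algorithm would contradict the quoted bound.

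*All networks.* Under ETH, the existence of a $k$-clique in a graph $G$ on $\{1,\dots,\nu\}$ cannot be decided in time $h(k)\nu^{o(k)}$ (Chen et al. 2006). We may assume that $k\ge2$ and that $G$ has an edge.

Create $k+1$ sites. At site $i\le k$, place products $(i,x)$, $1\le x\le\nu$, with surplus $x+1$ and margin 1. At the last site place a product $*$ with surplus 2 and margin 2. There are no costs or penalties, and $C=n$. For $i<i'\le k$ and $y,y'\in\{0,\dots,\nu\}$, consider the list
$$I=\big((i,\nu),\dots,(i,y+1),(i',\nu),\dots,(i',y'+1)\big)$$
and the list $(I,*)$. Every top set of these lists is the set of products on some list of the same two forms.

For each list create a vertex adjacent to all sites. Its outgoing lengths are $y+1$ to site $i$, $y'+1$ to site $i'$, and $\nu+1$ to the other sites among the first $k$. Its length to the last site is 1 if the list contains $*$, and 2 otherwise. All lengths out of sites are $\nu+1$. At this vertex, exactly the products on the list have positive utility. The layout therefore carries all these types.

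Offering $*$ never reduces profit, so assume that it is offered. Let $x_i$ be the largest index offered at site $i$, or 0 if there is none. Put $m_I=\mathbf 1[x_i\le y,\ x_{i'}\le y']$. Type $I$ earns $1-m_I$, and type $(I,*)$ earns $1+m_I$.

For each pair $i<i'$, taking differences in both coordinates expresses the function $\mathbf 1[x_ix_{i'}\in E(G)]$ as $\sum_Ic_Im_I$, with integers $|c_I|\le2$. Give weight $c_I$ to $(I,*)$ if $c_I>0$, and weight $-c_I$ to $I$ if $c_I<0$. The weighted profit is then
$$\sum_I|c_I|+|\{i<i':x_ix_{i'}\in E(G)\}|,$$
where the sum now runs over the lists of all pairs. The second term can reach $\binom k2$ exactly when $G$ has a $k$-clique.

There are $k+1$ sites, so $b=\lfloor\sqrt{k+1}\rfloor$ bounds the bidimensionality. An $h(b)M^{o(b^2)}$ algorithm would therefore contradict ETH. ∎
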